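# On the Sign of Momentum in Consensus-Optimality Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus-based distributed SGD with momentum converges to the minimizer of a penalized objective, where in general the agents neither agree nor solve the learning problem. We determine what it costs to remove this error by varying the step size, the momentum and the consensus steps over time, for smooth strongly convex objectives with condition number $\kappa$. The answer depends on the sign of the momentum.

For bounded parameters and nonnegative momentum, reaching accuracy $\epsilon$ in $K$ iterations and $R$ communication rounds requires $K+sR=\Omega(\sqrt\kappa\log^2(1/\epsilon))$, where $s$ is the consensus rate of the network. This is tight, and it holds even for schedules tuned to the instance. When the momentum may change sign, the same recursion escapes the bound. A schedule of period eight with momentum $\pm1$ converges linearly to the exact optimum. A randomized schedule needs $O(\sqrt{\kappa/(1-\lambda)}\log(1/\epsilon))$ rounds for spectral gap $1-\lambda$, which is optimal among decentralized first-order methods.

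## 1 Introduction

When agents learn a common model from private data over a fixed graph, their error has two parts. The *consensus* error measures how much they disagree, and the *optimality* error measures how far their average is from the centralized solution. Jiang, Balu, Hegde and Sarkar [1] proposed two momentum algorithms that balance these errors: i-CDMSGD repeats the consensus step $\tau$ times, and g-CDMSGD weights it by a parameter $\omega$. Their main result (Theorem 5, with Theorem 6 for i-CDMSGD) states linear convergence, up to noise, for a penalized objective. The minimizer of that objective differs from the solution even when gradients are exact.

Time-varying parameters remove this bias, at a price in communication. The best bound we know for the recursion is $O(\sqrt{\kappa/(1-\lambda)}\log^2(1/\epsilon))$ rounds [3]. It exceeds the general lower bound [4] by a factor $\log(1/\epsilon)$. We show that this factor is unavoidable for nonnegative momentum and can be removed with signed momentum.

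**Our contributions**: Write $\ell=\log(1/\epsilon)$. We:

- (**Algorithmic**) give a periodic schedule with momentum $\pm1$ under which the consensus and optimality errors both decay linearly, leaving only a noise term (Theorem 1);
- (**Algorithmic**) give a schedule that lowers the communication cost of the recursion from order $\ell^2$ to the optimal $O(\sqrt{\kappa/(1-\lambda)}\,\ell)$ (Theorem 2);
- (**Theoretical**) prove a lower bound for all bounded schedules with nonnegative momentum, of Nesterov or heavy-ball type, that is tight in $\epsilon$, $\kappa$ and $\lambda$ together (Theorem 3 and Proposition 1).

**Table 1:** *Cost of reaching distance $\epsilon$ from the solution with exact gradients. A dagger marks omitted dependence on $\kappa$ and $\lambda$.*

| Method | Momentum | Iterations | Rounds |
|---|---|---|---|
| i-/g-CDMSGD [1] | constant | biased limit | biased limit |
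| D-MASG [2] | in $[0,1]$ | $O(\epsilon^{-1/2})^\dagger$ | $O(\epsilon^{-1/2})^\dagger$ |
| APM-C [3] | in $[0,1]$ | $O(\sqrt\kappa\,\ell)$ | $O(\sqrt{\kappa/(1-\lambda)}\,\ell^2)$ |
| Theorem 1 | $\pm1$ | $O(\kappa\ell)$ | $O(\kappa\ell/\sqrt{1-\lambda})$ |
| Theorem 2 | real | $O(\kappa\ell)$ | $O(\sqrt{\kappa/(1-\lambda)}\,\ell)$ |
| Theorem 3, $\lambda\ge\frac12$ | nonnegative, bounded | any $o(\ell^2)$ | $\Omega(\sqrt{\kappa/(1-\lambda)}\,\ell^2)$ |

**Related work**: Growing numbers of consensus steps were analyzed in [3, 6, 7], and multistage step sizes in [2]. Methods with dual or tracking variables converge linearly [8, 9], and the method of [5] is optimal in both gradients and rounds. Sun and Yuan [12] recently studied an accelerated stochastic method that mixes two sequences separately; we make no claim about that method.

The impossibility results in [9, 10] concern methods with one state vector per agent. Momentum adds a second state, which by Theorem 1 is enough for exact linear convergence, so a lower bound must use the sign of the coefficients. Limits of momentum under cyclic client participation, a different model, are studied in [13].

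Several of our tools are borrowed. Theorem 1 uses a primal-dual energy in the tradition of [8]. Theorem 2 realizes a regularized form of decentralized ProxSkip [11] inside the momentum recursion; the realization is new, and the contraction argument is that of [11]. Theorem 3 starts from Nesterov's chain function [14], with flat regions as in [15].

**Outline**: Section 2 states the problem. Section 3 gives the schedules and the tools, Section 4 the results, and Section 5 concludes. All proofs are in Appendix A.

## 2 Problem Formulation

There are $N$ agents, who minimize $f=\frac1N\sum_j f_j$ over $\mathbb R^d$. Let $\theta_*$ be the minimizer. We stack the local models as $\Theta=[\theta^1;\dots;\theta^N]$, the local gradients as $\nabla\mathcal F(\Theta)$, and $N$ copies of $\theta_*$ as $\Theta_*$. Stacked vectors carry the norm $\|\Theta\|^2=\frac1N\sum_j|\theta^j|^2$. If $\bar\theta$ is the average model, then

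$$\|\Theta-\Theta_*\|^2=\frac1N\sum_j|\theta^j-\bar\theta|^2+|\bar\theta-\theta_*|^2,$$

so one quantity controls both consensus and optimality.

**Assumption 1.** Each $f_j$ is $H$-strongly convex and $\gamma$-smooth, and $\kappa=\gamma/H$. All agents start at $\theta_0$, with $|\theta_0-\theta_*|\le D$. Also $\|\nabla\mathcal F(\Theta_*)\|\le\zeta$.

**Assumption 2.** The interaction matrix $\Pi$ is symmetric and doubly stochastic. Its eigenvalues on $\mathbf 1^\perp$ lie in $[-\lambda,\lambda]$, where $0<\lambda<1$.

**Assumption 3.** Given the past, the stochastic gradient $\mathbf g(\mathbf y)$ has mean $\nabla\mathcal F(\mathbf y)$ and satisfies $\mathbb E\|\mathbf g(\mathbf y)-\nabla\mathcal F(\mathbf y)\|^2\le\sigma^2$.

We do not use the Lipschitz and bounded-gradient assumptions of [1]. Matrices act on stacked vectors agentwise. Starting from $\Theta_{-1}=\Theta_0$, we study

$$
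\begin{aligned}
\mathbf m_k&=\mu_k(\Theta_k-\Theta_{k-1}),\qquad \mathbf y_k=\Theta_k+\nu_k\mathbf m_k,\\
\Theta_{k+1}&=p_k(\Pi)(\Theta_k+\mathbf m_k)-\alpha_kq_k(\Pi)\,\mathbf g(\mathbf y_k).
\end{aligned}\tag{1}
$$

Here $\alpha_k\ge0$, $\nu_k\in[0,1]$, and $p_k,q_k$ are real polynomials with $p_k(1)=q_k(1)=1$. A *schedule* is a choice of these parameters and of the $\mu_k$. Iteration $k$ costs $\tau_k=\max(\deg p_k,\deg q_k)$ rounds, so $K$ iterations cost $R=\sum_{k<K}\tau_k$ rounds.

Nesterov momentum is $\nu_k=1$, and heavy-ball momentum is $\nu_k=0$. With $q_k=1$, the choice $p_k(z)=z^\tau$ gives i-CDMSGD, and $p_k(z)=\omega+(1-\omega)z$ gives g-CDMSGD. APM-C has $p_k=q_k$.

**Definition 1.** Mixing is *plain* if all $p_k,q_k$ have nonnegative coefficients, and *general* if this is not required. The consensus rate is $s=\log(1/\lambda)$ for plain mixing and $s=\operatorname{arccosh}(1/\lambda)$ for general mixing.

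For $\lambda\ge\frac12$, these rates have order $1-\lambda$ and $\sqrt{1-\lambda}$. Each class contains a polynomial of degree $\tau$ bounded by $2e^{-s\tau}$ on $[-\lambda,\lambda]$: respectively $z^\tau$ and the Chebyshev polynomial $T_\tau(z/\lambda)/T_\tau(1/\lambda)$.

**Definition 2.** For $M\ge1$, a schedule is *$M$-standard* if, for all $k$, we have $0\le\mu_k\le M$, $\alpha_k\le M/\gamma$, and $|p_k|,|q_k|\le M$ on $[0,\lambda]$.

## 3 Proposed Algorithms

### 3.1 Signed momentum

Both schedules use $\nu_k=1$ and $q_k=1$. Fix a mixing polynomial $p$ of degree $\tau$ with $|p|\le1-\rho$ on $[-\lambda,\lambda]$, where $\rho>0$, and put $W=p(\Pi)$. One choice is $W=\Pi$ with $\rho=1-\lambda$, for which both schedules are g-CDMSGD with time-varying scalars. Another is $\tau=\lceil2/s\rceil$ with $\rho=\frac12$.

**Algorithm 1 (periodic momentum).** Let $P=(7I+W)/8$, and repeat these eight iterations of (1).

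| Position | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\mu_k$ | $-1$ | $-1$ | $1$ | $-1$ | $1$ | $1$ | $-1$ | $1$ |
| $p_k(\Pi)$ | $I$ | $I$ | $P$ | $I$ | $I$ | $I$ | $P$ | $I$ |
| $\alpha_k$ | $\alpha$ | 0 | 0 | 0 | 0 | 0 | 0 | 0 |

After $T$ periods, output $Y_T=\Theta_{8T-1}$.

**Algorithm 2 (randomized momentum).** Choose $0<\beta<\varpi\le1$, let $L=(I-W)/2$, and set $Y_0=Z_0=\Theta_0$. For $t=0,\dots,T-1$:

1. Set $U=(1-\beta)Y_t+\beta Z_t-\alpha\mathbf g(Y_t)$.
2. With probability $\varpi$, using a fresh shared coin, set $Y_{t+1}=U-LU$ and $Z_{t+1}=Z_t-(\varpi/\beta)LU$. Otherwise set $Y_{t+1}=U$ and $Z_{t+1}=Z_t$.

**Lemma 1.** *Each pass of Algorithm 2 is realized exactly by at most six iterations of (1), with real $\mu_k$. It uses one gradient evaluation, and it uses $\tau$ rounds if the coin succeeds and none otherwise.*

### 3.2 Tools for convergence analysis

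The lower bound rests on the following mechanism. Useful gradients must be evaluated near consensus. If a schedule does this repeatedly with little communication, it must be able to hold its query point almost still under a constant force. With nonnegative momentum, this makes the gradient steps too weak to reverse a motion once it has begun. The next two lemmas prove the last implication.

**Definition 3.** Let $J$ be an interval of iteration indices with first index $t$. Consider real sequences with $\xi_{t-1}=\xi_t=0$ and, for $k\in J$,

$$m_k=\mu_k(\xi_k-\xi_{k-1}),\quad \hat\xi_k=\xi_k+\nu_km_k,\quad \xi_{k+1}=\xi_k+m_k+\alpha_k\phi_k,\quad |\phi_k|\le\gamma(|\hat\xi_k|+3).$$

We call $J$ *one-way* if, for every such sequence and all $k'<k''$ in $J$, the inequality $\hat\xi_{k'}\ge1$ implies $\hat\xi_{k''}\ge0$.

**Lemma 2.** *Suppose there are numbers $w_k>\alpha_k$, $k\in J$, with $\sum_{k\in J}w_k\le1/(8\gamma)$ and $w_{k+1}=\mu_{k+1}(w_k-\alpha_k)$ whenever $k,k+1\in J$. Then $J$ is one-way.*

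**Lemma 3.** *For each $M$ there is a constant $C_M$ with the following property. Take an $M$-standard schedule and real sequences that satisfy, on an interval $\mathcal I$,*

$$\xi_{k+1}=\xi_k+w_k-\alpha_k,\qquad w_{k+1}=\mu_{k+1}(w_k-\alpha_k).\tag{2}$$

*Suppose $|\xi_k+\nu_kw_k|\le\Delta$ on a set $\mathcal T\subseteq\mathcal I$, where $\gamma\Delta\le C_M^{-|\mathcal I|}$. Then $\mathcal T$ is covered by at most two one-way subintervals of $\mathcal I$ and at most $C_M$ further indices.*

## 4 Analysis and Main Results

### 4.1 Convergence analysis for signed momentum

**Theorem 1** (Exact convergence with momentum $\pm1$). *Let Assumptions 1–3 hold, let $0<\alpha\le1/\gamma$, and put $\eta=\min\{\alpha H,\rho^2/16\}$. Algorithm 1 satisfies*

$$\mathbb E\|Y_T-\Theta_*\|^2\le(1-\eta)^T\Big(D^2+\frac{16\alpha^2\zeta^2}{\rho^2}\Big)+\frac{\alpha^2\sigma^2}{\eta}.$$

The heterogeneity $\zeta$ appears only in the decaying term. The error is measured from the true solution, whereas Theorems 5 and 6 of [1] measure it from the penalized one.

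**Theorem 2** (Optimal communication). *Let Assumptions 1–3 hold, with $\kappa\rho\ge1$ and $0<\epsilon\le D$. Run Algorithm 2 with*

$$\alpha=\frac1{2\gamma},\quad\varpi=\frac1{\sqrt{\kappa\rho}},\quad\beta=\frac{\epsilon}{8\kappa D},\quad T=\Big\lceil2\kappa\log\frac{8\kappa(D+\zeta/\gamma)^2}{\epsilon^2}\Big\rceil.$$

*Then*

$$\mathbb E\|Y_T-\Theta_*\|^2\le\epsilon^2+\frac{\sigma^2}{\gamma H},\qquad K\le6T,\qquad \mathbb ER=\frac{\tau T}{\sqrt{\kappa\rho}}.$$

*Remark 1.* For small $\epsilon$, this gives $\mathbb ER=O(\sqrt{\kappa/(1-\lambda)}\,\ell)$. If $\kappa(1-\lambda)\ge1$, take $W=\Pi$. For any $\kappa\ge2$, one can take the Chebyshev polynomial with $\rho=\frac12$, since $s\ge\sqrt{1-\lambda}$. This matches the worst-case lower bound of [4]. In both theorems, minibatching reduces the noise term without extra rounds.

### 4.2 Convergence analysis for nonnegative momentum

Our main result shows that such rates require negative momentum, at least among bounded schedules.

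**Theorem 3** (Lower bound for nonnegative momentum). *For each $M\ge1$ there is $c>0$, depending only on $M$, such that the following holds. Fix $H,\gamma$ with $\kappa\ge64$, and fix $\lambda\in(0,1)$ and $D,\zeta>0$. For every sufficiently small $\epsilon$ there is an instance satisfying Assumptions 1–3, with $\sigma=0$ and $\Pi\succeq0$, on which every $M$-standard schedule needs*

$$K+sR\ \ge\ c\sqrt\kappa\,\log^2\frac1\epsilon$$

*before any linear combination of the agents' iterates is within $\epsilon$ of $\theta_*$. This holds for plain and for general mixing, each with its own rate $s$.*

**Proposition 1** (Attainment). *Let Assumptions 1–3 hold with $\sigma=0$. For either kind of mixing and all sufficiently small $\epsilon$, some $1$-standard schedule achieves $\|\Theta_K-\Theta_*\|\le\epsilon$ with $K=O(\sqrt\kappa\,\ell)$ and $sR=O(\sqrt\kappa\,\ell^2)$.*

Proposition 1 is known in substance [3]. We include a short proof so that both bounds refer to the same class.

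*Remark 2.* The optimal value of $K+sR$ over standard schedules is therefore $\Theta(\sqrt\kappa\,\ell^2)$. A standard schedule that converges linearly in the iteration count needs $\Omega(\sqrt\kappa\,\ell^2/s)$ rounds. If every iteration communicates, as in [1], then $K\le R$, and so $R\ge c\sqrt\kappa\,\ell^2/(1+s)$ with no condition on $K$.

*Remark 3.* The hard instance does not depend on the schedule, so Theorem 3 also covers random and adaptive schedules. Algorithm 1 meets every condition of a $1$-standard schedule except $\mu_k\ge0$, so that condition cannot be dropped. The hard network grows with $\ell$. Some growth is necessary for general mixing, because on a fixed network a polynomial of fixed degree averages exactly.

## 5 Conclusion and Future Work

For consensus-based SGD with bounded nonnegative momentum, achieving consensus and optimality together costs an extra factor $\log(1/\epsilon)$, and no tuning removes it. Signed momentum removes it within the same recursion and attains the optimal number of rounds.

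Algorithm 2 uses $O(\kappa\ell)$ gradient evaluations, compared with $O(\sqrt\kappa\,\ell)$ for [5], and its momentum coefficients are unbounded as $\epsilon\to0$. We do not know whether (1) can be optimal in gradients and rounds at once, or whether the term $K$ can be dropped from Theorem 3. We have not optimized the noise terms, treated nonconvex objectives, or run experiments.

## A Supplementary Materials

### A.1 Proofs of main lemmas

**Proof of Lemma 1.** Call $(\Theta_{k-1},\Theta_k)$ the state, and call an iteration idle if $p_k=1$ and $\alpha_k=0$. Given a state $(A,B)$, label the formal combination $A+a(B-A)$ by $a$. An idle iteration takes distinct labels $(a,b)$ to $(b,b')$, for any desired $b'$. Hence any pair of distinct labels $(a,b)$ is reached in at most two idle iterations: use $(0,1)\to(1,a)\to(a,b)$ if $a\ne1$, and one iteration if $a=1$.

Start from $(Z_t,Y_t)$. An iteration with $\mu_k=0$, $p_k=1$ and $\alpha_k=\alpha/(1-\beta)$ gives $(Z_t,Y')$, where $U=(1-\beta)Y'+\beta Z_t$. If the coin fails, move to $(Z_t,U)$ by idle iterations.

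If the coin succeeds, move to $(A,U)$, where $A=(\varpi U-\beta Z_t)/(\varpi-\beta)$. An iteration with $\mu_k=\alpha_k=0$ and $p_k(\Pi)=I-L$ gives $(A,Y_{t+1})$. Since $Z_{t+1}=(\varpi Y_{t+1}-(\varpi-\beta)A)/\beta$ is an affine combination, two idle iterations give $(Z_{t+1},Y_{t+1})$. ∎

**Proof of Lemma 2.** Take a sequence as in Definition 3 and put $\psi_k=m_k/w_k$, so that $\psi_t=0$. If $k,k+1\in J$, then $\mu_{k+1}>0$, and therefore

$$\xi_{k+1}-\xi_k=(w_k-\alpha_k)\psi_{k+1},\qquad \psi_{k+1}=\psi_k+\frac{\alpha_k}{w_k-\alpha_k}(\psi_k+\phi_k).\tag{3}$$

By the first identity, $\hat\xi_k$ is a combination of $\psi_t,\dots,\psi_k$ with nonnegative weights of total at most $1/(8\gamma)$.

Let $k_0$ be the first index with $|\psi_{k_0}|>6\gamma$. Before $k_0$, or throughout $J$ if there is no such index, we have $|\hat\xi_k|\le\frac34$. Whenever $|\psi_k|=\max_{l\le k}|\psi_l|>6\gamma$, we have $|\phi_k|\le|\psi_k|/8+3\gamma\le|\psi_k|$. By (3) and induction, from $k_0$ on the sign of $\psi_k$ is constant and $|\psi_k|$ is nondecreasing.

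If this sign is negative, then $\hat\xi_k\le\frac34$ throughout $J$. If it is positive and $\hat\xi_{k'}\ge1$, then $k'\ge k_0$. Since $\gamma\alpha_{k'}\le\frac18$, every $k''>k'$ in $J$ satisfies

$$\hat\xi_{k''}\ge\xi_{k'+1}\ge\hat\xi_{k'}+\alpha_{k'}\phi_{k'}\ge\hat\xi_{k'}-\tfrac18(\hat\xi_{k'}+3)>0.\qquad∎$$

**Proof of Lemma 3.** Write $y_k=\xi_k+\nu_kw_k$. Let $k_*$ be the first index of $\mathcal I$ with $w_k\le\alpha_k$, or $\infty$ if there is none.

*Indices before $k_*$.* Here $w_k>\alpha_k\ge0$ and $\xi_k$ increases. Let $t_1<\dots<t_m$ be the indices of $\mathcal T$ below $k_*$, and put $S_i=\sum_{k=t_i}^{t_m}w_k$. We have

$$\xi_{t_m}\le y_{t_m}\le\Delta,\qquad \xi_{t_i+1}\ge y_{t_i}-\alpha_{t_i}\ge-\Delta-\alpha_{t_i}.$$

Since $w_k\le M(\xi_k-\xi_{k-1})$ and $t_{i+2}\ge t_i+2$, summation gives $S_{i+2}\le M(\alpha_{t_i}+2\Delta)$. Also $\alpha_{t_i}\le w_{t_i}\le S_i-S_{i+2}$. Together these give

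$$S_3-2M\Delta\le\frac{M^2}{\gamma},\qquad S_{i+2}-2M\Delta\le\frac M{M+1}(S_i-2M\Delta).$$

For large $C_M$ we have $2M\Delta\le1/(16\gamma)$. So there is $i_0$, depending only on $M$, such that either $m<i_0$ or $S_{i_0}\le1/(8\gamma)$. In the second case $[t_{i_0},t_m]$ is one-way by Lemma 2.

*Indices after $k_*$.* Because the momentum is nonnegative, $w_k\le0$ for all $k>k_*$. For these $k$ we get $y_{k+1}\le\xi_{k+1}\le y_k-\alpha_k$. If $t'$ and $t''$ are the first and last indices of $\mathcal T$ above $k_*$, then $\sum_{t'\le k<t''}\alpha_k\le2\Delta$.

Now take any sequence as in Definition 3 on $[t',t''-1]$. Each term $\alpha_l\phi_l$ enters a later $\hat\xi_k$ with a coefficient of at most $(M+1)^{|\mathcal I|}$. By induction, $|\hat\xi_k|\le8\gamma\Delta(M+1)^{|\mathcal I|}<1$ when $C_M$ is large. This interval is therefore one-way.

The only indices left are $t_1,\dots,t_{i_0-1}$, $k_*$ and $t''$. ∎

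### A.2 Proofs for signed momentum

We use the standard fact that a gradient step on an $H$-strongly convex function is a $(1-\alpha H)$-contraction when $1/\alpha$ is at least the smoothness constant. A tilde denotes deviation from the fixed point, and $L^\dagger$ is the pseudoinverse of $L$.

**Proof of Theorem 1.** Put $L=I-P$. Its eigenvalues on $\mathbf 1^\perp$ lie in $[\rho/8,1/4]$. Start a period in state $(Y,Z)$, and set $U=Y-\alpha\mathbf g(Y)$ and $V=PU+2LZ$. The eight new iterates are

$$U,\quad Z,\quad P(2Z-U),\quad Z,\quad V,\quad 2V-Z,\quad PV,\quad Z-2LV.$$

So a period maps $(Y,Z)$ to $(PV,Z-2LV)$.

Since $\nabla\mathcal F(\Theta_*)$ has zero average, the noiseless map has the fixed point

$$Y=V=\Theta_*,\qquad Z=\Theta_0+\tfrac\alpha2L^\dagger P\nabla\mathcal F(\Theta_*).$$

The average of $Z$ is invariant, so $\tilde Z$ always has zero average. Let $\Psi=\|\tilde Y\|^2+\|P^{-1}\tilde Z\|^2$. Initially $\Psi\le D^2+16\alpha^2\zeta^2/\rho^2$.

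Take an eigenvector of $L$ with eigenvalue $l$, and put $p=1-l$. The components $u,v,z$ of $\tilde U,\tilde V,\tilde Z$ along it satisfy $u=(v-2lz)/p$. Expanding gives

$$\Big(u^2+\frac{z^2}{p^2}\Big)-\Big(p^2v^2+\frac{(z-2lv)^2}{p^2}\Big)=\frac{(1-p^4-4l^2)v^2+4l^2z^2}{p^2}\ge\frac{4l^2z^2}{p^2},$$

because $1-p^4\ge l\ge4l^2$. Summing over components, the next value of $\Psi$ satisfies

$$\Psi^+\le\|\tilde U\|^2+(1-\rho^2/16)\|P^{-1}\tilde Z\|^2.$$

Given the past, $\mathbb E\|\tilde U\|^2\le(1-\alpha H)\|\tilde Y\|^2+\alpha^2\sigma^2$. Hence $\mathbb E\Psi^+\le(1-\eta)\Psi+\alpha^2\sigma^2$, and iterating proves the theorem. ∎

**Proof of Theorem 2.** The algorithm commutes with translations, so let $\theta_0=0$. Let $\theta_\beta$ minimize $f(\theta)+\beta\gamma|\theta|^2$, and let $\Theta_\beta$ be its stacked copy. Then $|\theta_\beta|\le D$ and $|\theta_\beta-\theta_*|\le2\beta\kappa D=\epsilon/4$.

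Put $S=\beta Z$, which always has zero average. The noiseless iteration has the fixed point $Y=U=\Theta_\beta$, $S=S_*$, where $S_*=\alpha\nabla\mathcal F(\Theta_\beta)+\beta\Theta_\beta$. This $S_*$ has zero average, and $\|S_*\|\le\frac12(D+\zeta/\gamma)$.

The eigenvalues of $L$ on $\mathbf 1^\perp$ lie in $[\rho/2,1]$. Following [11], let

$$\Psi=\|\tilde Y\|^2+\varpi^{-2}\langle\tilde S,L^\dagger\tilde S\rangle.$$

Initially $\Psi\le2\kappa(D+\zeta/\gamma)^2$. Averaging over the coin gives

$$
\begin{aligned}
\mathbb E_{\rm coin}\Psi^+&=\|\tilde U\|^2-2\langle\tilde S,\tilde U\rangle-\varpi\langle\tilde U,(L-L^2)\tilde U\rangle+\varpi^{-2}\langle\tilde S,L^\dagger\tilde S\rangle\\
&\le\|\tilde U-\tilde S\|^2+\Big(1-\frac{\varpi^2\rho}2\Big)\varpi^{-2}\langle\tilde S,L^\dagger\tilde S\rangle.
\end{aligned}
$$

The vector $U-S$ is a stochastic gradient step from $Y$ on the regularized local functions, which are $2\gamma$-smooth. Since $\alpha H=\varpi^2\rho/2=1/(2\kappa)$, we obtain $\mathbb E\Psi^+\le(1-\frac1{2\kappa})\Psi+\alpha^2\sigma^2$. Therefore

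$$\mathbb E\|Y_T-\Theta_*\|^2\le4\kappa(D+\zeta/\gamma)^2e^{-T/(2\kappa)}+\frac{\sigma^2}{\gamma H}+\frac{\epsilon^2}8\le\epsilon^2+\frac{\sigma^2}{\gamma H}.$$

Lemma 1 gives the counts of iterations and rounds. ∎

### A.3 Proofs for nonnegative momentum

**Proof of Theorem 3.** Constants $C$ depend only on $M$ and may change between occurrences. We take $\epsilon$ small in terms of $M,H,\gamma,\lambda,D,\zeta$. The instance has two groups of coordinates. The first carries a chain that must be discovered one coordinate at a time. The second carries the heterogeneity, and hides the chain unless the agents nearly agree.

*Step 1: the chain.* Define $r\in[\frac12,1)$ by $(1-r)^2/r=32/\kappa$. Then $2\sinh(\frac12\log\frac1r)=\sqrt{32/\kappa}$, so $\log(1/r)\le\sqrt{32/\kappa}$. Put $X=\epsilon^{3/4}$, and let $n$ be the largest odd integer with $Xr^n\ge2\epsilon$. For small $\epsilon$,

$$n\ge\sqrt\kappa\,\ell/25.\tag{4}$$

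For $x\in\mathbb R^n$, use the fixed boundary values $x_0=X$ and $x_{n+1}=Xr^{n+1}$. For $1\le i\le n+1$, put $e_i=x_{i-1}-x_i$ and $\delta_i=\frac12Xr^{i-1}(1-r)$. Define

$$h(x)=\frac\gamma8\max_{v\in\mathcal C}\Big(\langle v,e-\delta\rangle-\frac{|v|^2}2\Big),\qquad\mathcal C=\{v\in\mathbb R_{\ge0}^{n+1}:\ v_i+v_{i+1}\le2\delta_i\text{ for odd }i\}.$$

The maximizer $v$ is the projection of $e-\delta$ onto $\mathcal C$, and $\partial_ih=\frac\gamma8(v_{i+1}-v_i)$. The difference operator has norm at most $2$, so $h$ is convex and $\gamma/2$-smooth, and $|\nabla h|\le\gamma X$.

On each pair of coordinates, the projection subtracts a common nonnegative number and takes positive parts. This gives two properties:

- (P1) If $e_i\le\delta_i$, then $v_i=0$.
- (P2) If $i$ is odd and $e_i-e_{i+1}\ge3\delta_i$, then $v_{i+1}=0$. Otherwise $v_i$ would exceed $2\delta_i$.

By (P1), if $x$ vanishes beyond coordinate $i$, then $\nabla h(x)$ vanishes beyond coordinate $i+1$. At the point $x^*_i=Xr^i$ we have $e=2\delta$ and $v=\delta$. The choice of $r$ then gives $2Hx^*+\nabla h(x^*)=0$.

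*Step 2: the instance.* Let $Q=\lceil\ell^2\rceil$ and $N=4Q$. With $\mathsf S$ the cyclic shift, put

$$\Pi=\frac{1-\lambda}N\mathbf 1\mathbf 1^T+\frac\lambda4(2I+\mathsf S+\mathsf S^{-1}).$$

This matrix is positive semidefinite and satisfies Assumption 2. The vectors $\chi_m(j)=\exp(2\pi\mathrm i(2m-1)j/N)$, $1\le m\le Q$, are eigenvectors with zero average. Their eigenvalues $z_m$ are the $Q$ Chebyshev nodes of $[0,\lambda]$. Let $a_1,\dots,a_Q$ be the Chebyshev nodes of $[\gamma/4,\gamma/2]$.

Fix a smooth $\Upsilon:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. For $\theta=(u,x)\in\mathbb C^{Q\times Q}\times\mathbb R^n$, viewed as a real space, define

$$f_j(\theta)=\sum_{m,l}\Big(\frac{a_l}2|u_{ml}|^2+\frac\zeta Q\operatorname{Re}\big(\overline{\chi_m(j)}\,u_{ml}\big)\Big)+H|x|^2+\Upsilon\Big(\frac{|\theta|^2}\epsilon\Big)\big(h(x)-h(0)\big).$$

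The gradient is Lipschitz. In the almost-everywhere Hessian, the terms containing derivatives of $\Upsilon$ have norm $O(\gamma X/\sqrt\epsilon)$, which is at most $H$ for small $\epsilon$. The rest of the Hessian has eigenvalues in $[2H,\gamma/2+2H]$. Hence $f_j$ is $H$-strongly convex and $\gamma$-smooth.

For small $\epsilon$ we have $|x^*|\le\sqrt\epsilon/2$, so $\theta_*=(0,x^*)$ and $\|\nabla\mathcal F(\Theta_*)\|=\zeta$. Assumption 1 holds with $\theta_0=0$.

By induction on (1), all agents have the same $x$, and $u^j_{ml}=U_{ml}\chi_m(j)$ with amplitudes $U_{ml}$ independent of $j$. In particular, the norm of the query point is the same for all agents. Call iteration $k$ *close* if this norm is below $\sqrt\epsilon$. At a close iteration, the last term of $f_j$ has gradient $c_k\nabla h+b_k\theta$, with $c_k\in[0,1]$ and $|b_k|\le H$. At every other iteration its gradient is zero.

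Define the *level* as the largest index of an $x$-coordinate that has been nonzero so far, or $0$ if there is none. A close iteration raises the level by at most one. Other iterations do not raise it.

*Step 3: a one-way interval raises the level by at most three.* Suppose a one-way interval $J$ begins at level $m$. Choose an even $i\in\{m+1,m+2\}$. Assume that some iteration $k''\in J$ raises the level to $i+2$. An earlier iteration $k'\in J$ then raised it to $i+1$.

Along the iterates, consider $\xi=(x_i-8x_{i+1})/\delta_{i+1}$. It vanishes at the start of $J$ and one step before. The constraints in $\mathcal C$ and $r\ge\frac12$ give

$$|\partial_ih|\le\gamma\delta_{i+1},\qquad|\partial_{i+1}h|\le\gamma\delta_{i+1}/4.$$

Also $|2H+b_k|\le\gamma$, and mixing acts as the identity on $x$. So $\xi$ is a sequence as in Definition 3.

At the query point of iteration $k'$, we have $x_{i+1}=0$ and $v_{i+1}>0$. By (P1), $x_i>\delta_{i+1}$, that is, $\hat\xi_{k'}>1$. Hence $\hat\xi_{k''}\ge0$, which says that $x_i\ge8x_{i+1}$ at the query point of iteration $k''$.

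At that point $x_{i+2}=0$ and $v_{i+2}>0$, so $x_{i+1}>\delta_{i+2}$ by (P1). It follows that

$$e_{i+1}-e_{i+2}=x_i-2x_{i+1}\ge6x_{i+1}>3\delta_{i+1}.$$

Since $i+1$ is odd, (P2) gives $v_{i+2}=0$, a contradiction.

*Step 4: a cheap block raises the level by at most $C$.* Consider $b$ consecutive iterations that use $\tau$ rounds in total, with $b+s\tau\le c_0\ell$. The constant $c_0=c_0(M)$ is chosen below. Introduce the scalar recursion, with parameters $(z,a)$,

$$
\begin{aligned}
\xi_{k+1}&=p_k(z)(\xi_k+w_k)-\alpha_kq_k(z)(a\hat\xi_k+1),\\
w_{k+1}&=\mu_{k+1}(\xi_{k+1}-\xi_k),\qquad\hat\xi_k=\xi_k+\nu_kw_k.
\end{aligned}\tag{5}
$$

Put $\epsilon'=Q\sqrt\epsilon/\zeta$. The scaled amplitude $QU_{ml}/\zeta$ obeys (5) at the node $(z_m,a_l)$, except for an error of at most $C\epsilon'$ at close iterations, caused by $b_k$. At those iterations it also satisfies $|\hat\xi_k|\le\epsilon'$.

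We may assume that the block has at least three close iterations. Let $t$ be the first. Substituting $\xi_t=\hat\xi_t-\nu_tw_t$ shows that, up to an error $C\epsilon'$,

$$(\xi_{t+1},w_{t+1})=-\alpha_tq_t(z)\,(1,\mu_{t+1})+\vartheta E(z),\tag{6}$$

where $\vartheta=(1-\nu_t+\mu_{t+1})w_t$ and

$$E(z)=\frac{\big((1-\nu_t)p_t(z),\ \mu_{t+1}[(1-\nu_t)p_t(z)+\nu_t]\big)}{1-\nu_t+\mu_{t+1}}.$$

If the denominator vanishes, then $\vartheta=0$ and we set $E=(1,0)$. In both cases the entries of $E$ are bounded by $M$ on $[0,\lambda]$, and the entries of $E(1)$ are nonnegative with sum one. The number $\vartheta$ depends on the node and on the whole past. We now eliminate it.

Running (5) exactly from (6) gives, for $k>t$ in the block,

$$\hat\xi_k=\vartheta A_k(z,a)-\Gamma_k(z,a).$$

Here $A_k$ and $\Gamma_k$ are polynomials of degree at most $\tau$ in $z$ and at most $b$ in $a$. At every node, $|A_k|\le C^b$, and $|\vartheta A_k-\Gamma_k|\le C^b\epsilon'$ if $k$ is close. So for close $k,k'>t$, the polynomial

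$$\Phi=A_k\Gamma_{k'}-A_{k'}\Gamma_k$$

is bounded by $C^b\epsilon'$ at every node.

For small $\epsilon$, both degrees of $\Phi$ are below $Q$. A polynomial of degree below $Q$ is bounded on an interval by $2Q$ times its maximum at the $Q$ Chebyshev nodes. Applying this in each variable bounds $\Phi$ on $[0,\lambda]\times[\gamma/4,\gamma/2]$.

We next use Chebyshev's growth inequality: a polynomial of degree $j$ bounded by $1$ on $[-1,1]$ is bounded by $e^{j\operatorname{arccosh}|y|}$ at real $y$ with $|y|>1$. Extrapolating to $a=0$ gives

$$\max_{z\in[0,\lambda]}|\Phi(z,0)|\le Q^2C^b\epsilon'.\tag{7}$$

We claim that, for small $\epsilon$,

$$|\Phi(1,0)|\le e^{C(b+s\tau)}\epsilon^{1/5}.\tag{8}$$

Extrapolating (7) to $z=1$ costs a factor $\exp(2\tau\operatorname{arccosh}(2/\lambda-1))$. We have $\operatorname{arccosh}(2/\lambda-1)\le3s$ for general mixing, and also for plain mixing with $\lambda\le\frac12$. This proves (8) in those cases.

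For plain mixing with $\lambda>\frac12$, substitute

$$z=\frac{3\lambda-1}2+\frac{1-\lambda}4\,(y+y^{-1}).$$

The circle $|y|=1$ maps onto $[2\lambda-1,\lambda]$, and the point $y=3+\sqrt8$ maps to $1$. The circle $|y|=(3+\sqrt8)^2$ maps into the disc $|z|\le1+7(1-\lambda)\le e^{7s}$. On this disc, nonnegativity of the coefficients gives $|p_k|,|q_k|\le e^{7s\tau_k}$, and hence $|\Phi(z,0)|\le C^be^{14s\tau}/\gamma$. Hadamard's three-circle theorem and (7) give

$$|\Phi(1,0)|^2\le Q^2C^be^{14s\tau}\epsilon'/\gamma,$$

which proves (8) in the remaining case.

Put $\Delta=\epsilon^{1/6}$. Choose $c_0$ so small that, for small $\epsilon$, the right side of (8) is at most $\Delta$ and $\gamma\Delta\le C_M^{-b}$.

Let $\mathcal T$ be the set of close indices $k\ge t+2$ in the block, and fix $k'\in\mathcal T$. At $(z,a)=(1,0)$, recursion (5) is exactly (2). Its unforced solution starting from $E(1)$ has $\xi_{t+2}=1$ and $w_k\ge0$, so $A_{k'}(1,0)\ge1$. Start (2) from (6) with $z=1$ and the artificial value $\vartheta=\Gamma_{k'}(1,0)/A_{k'}(1,0)$. For every $k\in\mathcal T$, this solution satisfies

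$$|\xi_k+\nu_kw_k|=\frac{|\Phi(1,0)|}{A_{k'}(1,0)}\le\Delta.$$

By Lemma 3 and Step 3, the block raises the level by at most $C_M+8$.

*Step 5: counting blocks.* Give iteration $k$ the cost $1+s\tau_k$. Split the run greedily into maximal blocks of cost at most $c_0\ell$, and let any more expensive iteration form a block by itself. Such an iteration raises the level by at most one.

Two consecutive blocks together cost more than $c_0\ell$. The final level is therefore at most

$$(C_M+8)\Big(\frac{2(K+sR)}{c_0\ell}+1\Big).$$

If $K+sR<c\sqrt\kappa\,\ell^2$ for a small enough $c=c(M)$, then by (4) this is below $n$. Every linear combination of the iterates then has $x_n=0$, whereas $x_n^*\ge2\epsilon$. ∎

**Proof of Proposition 1.** The centralized accelerated method with step $1/\gamma$ uses momenta in $[0,1]$, the first of which is zero. After $m$ steps from $x_0$ it satisfies $f(x_m)-f(\theta_*)\le2\gamma|x_0-\theta_*|^2/(m+1)^2$ [16, Theorem 4.4]. By strong convexity, an epoch of $m=\lceil4\sqrt\kappa\rceil$ steps halves the distance to $\theta_*$.

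Repeat this epoch in (1) with $\nu_k=1$ and $p_k=q_k=p$, where $p$ has degree $\lceil(2\ell+1)/s\rceil$ and $|p|\le\epsilon^2$ on $[-\lambda,\lambda]$. Below, $C'$ denotes constants that depend only on $\kappa$, $D$ and $\zeta/\gamma$.

Each iteration is Lipschitz in the state with an absolute constant, and it moves $\Theta_*$ by at most $\zeta/\gamma$. An epoch that starts within $D$ of $\Theta_*$ therefore stays within $C'$ of it. Each of its iterations then differs by at most $C'\epsilon^2$ from the iteration with exact averaging, and in particular leaves a consensus error of at most $C'\epsilon^2$.

Consequently the epoch ends within $C'\epsilon^2$ of the centralized epoch started at the agents' average. The error $\mathcal E=\|\Theta-\Theta_*\|$ at the ends of consecutive epochs obeys $\mathcal E^+\le\mathcal E/2+C'\epsilon^2$. For small $\epsilon$ it never exceeds $D$, and it is at most $\epsilon$ after $\lceil\log_2(2D/\epsilon)\rceil$ epochs. This gives $K=O(\sqrt\kappa\,\ell)$ and $sR=O(\sqrt\kappa\,\ell^2)$. ∎
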